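\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib,times}
\usepackage[hmargin=1.4in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\Fsym}{\Fs_{\mathrm{sym}}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\Bdiag}{B_{\mathrm{diag}}}
\newcommand{\Bfull}{B_{\mathrm{full}}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Adaptive Regularization\\ on Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
McMahan and Streeter showed that on hyperrectangles and ellipsoids an online algorithm can come within a constant factor of the regret bound given by the best regularization matrix in hindsight. They asked for competitive algorithms on general feasible sets. We show that this is impossible already for linear programs. We construct polytopes with $N$ variables and $N$ inequalities on which every online algorithm, whatever its form or running time, loses a factor $N^{\Omega(1)}$, even against per-coordinate learning rates. On the same polytopes, there are convex functions that can be minimized to constant accuracy with $O(\log^2 N)$ subgradients given the right preconditioner, and that require $N^{\Omega(1)}$ without it. The proofs rest on a new approximate extended formulation: the set of distribution functions on $K$ points is within uniform distance $\eps$ of a linear image of a polytope with $\mathrm{poly}(\log K,1/\eps)$ facets.
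\end{abstract}

\section{Introduction}

We study online convex optimization with full information. An algorithm is given a compact convex set $\Fs\subseteq\R^N$. In each of $T$ rounds it plays a point $x_t\in\Fs$ and then sees a convex loss. Our online lower bounds use only linear losses $g_t\cdot x$, for which
\begin{equation}
\Regret=\sum_{t=1}^T g_t\cdot x_t-\min_{x\in\Fs}\sum_{t=1}^T g_t\cdot x .
\end{equation}

\citet{ms10} proved that their algorithm FTPRL, run with a positive definite regularization matrix $Q$, has regret at most
\begin{equation}\label{eq:br}
B_R(Q)=\frac12\max_{y\in\Fsym}y^\top Qy+\sum_{t=1}^T g_t^\top Q^{-1}g_t,
\qquad \Fsym=\{x-x'\mid x,x'\in\Fs\}.
\end{equation}
Write $\Bdiag$ for the infimum of $B_R(Q)$ over diagonal matrices, and $\Bfull\le\Bdiag$ for the infimum over all matrices. Both depend on gradients that the algorithm has yet to see. We call an algorithm \emph{$\kappa$-competitive} with diagonal matrices if its expected regret is at most $\kappa\Bdiag$ on every sequence, and similarly for full matrices. The schemes of McMahan and Streeter are $\sqrt2$-competitive with diagonal matrices on hyperrectangles, and with full matrices on ellipsoids. They left open whether there are competitive algorithms for general feasible sets, or for richer families of regularizers.

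Polytopes are the first case one would like to settle, and there has been reason for optimism. Suppose that each gradient is known up to a scalar before the algorithm predicts, as in supervised learning. On a \emph{centrally symmetric} polytope with $N$ facets or $N$ vertices, \citet{frs17} obtain regret within a factor $O(\log N)$ of the empirical Rademacher complexity, up to an additive term logarithmic in $T$. That complexity is at most $\Bfull$. It is natural to expect that every set with a short linear description admits a polylogarithmic ratio. We show that the ratio can be polynomial.

\subsection{Competitive ratios on polytopes}

Our main result is the following.

\begin{theorem}\label{thm:main}
There is a constant $c>0$ such that, for all sufficiently large $N$, one can construct in time $\mathrm{poly}(N)$ a polytope
\[
\Fs=\{x\in\R^N\mid Ax=b,\ x\ge0\}
\]
with the following property. For every $T\ge N$ and every randomized online algorithm:
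\begin{enumerate}
\item[(a)] there is a gradient sequence on which $\E[\Regret]>N^c\,\Bdiag$;
\item[(b)] there is a gradient sequence with $\|g_t\|_1\le2$ on which
\[
\Bfull=O(\sqrt T\log N)\qquad\text{and}\qquad\E[\Regret]\ge N^c\sqrt T .
\]
\end{enumerate}
\end{theorem}

The theorem bounds the actual regret of an arbitrary algorithm, so a better analysis or more computation cannot avoid it. It applies to every family of regularizers that contains the diagonal quadratics. Part (b) also rules out guarantees of the form $N^{o(1)}\Bfull+o(\sqrt T)$, however the last term depends on $N$. It holds even if each gradient is announced up to its sign in advance, so central symmetry cannot be dropped from the result of \citet{frs17}.

A polynomial ratio is always attainable. After a linear change of variables in the span of $\Fsym$, John's theorem places $\Fsym$ between the Euclidean balls of radii $1$ and $\sqrt N$. With $G=\sum_t\|g_t\|_2^2$ in these variables, we have $\Bfull\ge\sqrt{2G}$, while Corollary~1 of \citet{ms10} gives regret at most $2\sqrt{NG}$. The optimal ratio for polytopes with $N$ facets is therefore $N^{\Theta(1)}$. We do not determine the exponent. Our proof allows $c=1/400$, which we have not tried to improve.

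\subsection{The practical importance of linear constraints}

Linear programs are the usual way to present a structured decision set to an online algorithm. Examples include paths and permutations \citep{kwk10}, solutions of dynamic programs \citep{rw17}, and policies of Markov decision processes \citep{zn13}. A short linear description suffices to run FTPRL efficiently with any given matrix. Theorem~\ref{thm:main} shows that it does not suffice to learn the matrix.

The obstruction reaches familiar families. \citet{do06} proved that every rational polytope $\{x\ge0\mid Ax=b\}$ is a coordinate projection of a three-way transportation polytope (nonnegative arrays with prescribed line sums) that can be computed in polynomial time. We can pad the gradients with zeros and $Q$ with arbitrarily small diagonal entries. Hence the ratio is polynomial on three-way transportation polytopes as well. In Section~\ref{sec:mdp} we prove a lower bound of $2^{\Omega(\sqrt{\log N})}$ for Markov decision processes with $N$ state-action pairs and known transitions.

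The obstruction is also present when a single convex function is to be minimized. In Section~\ref{sec:batch} we show that the gap between the best preconditioned method and any method that must find its own preconditioner is then exponential.

\subsection{Small linear programs for distributions on strings}

Our adversaries reveal a random string in $\{0,1\}^M$ one bit at a time, and test the algorithm on the next bit. The natural feasible set for this game is the simplex of distributions on $\{0,1\}^M$. On that set they force a ratio of about $\sqrt M$, but the set has $2^M$ facets. The main work, in Section~\ref{sec:polytope}, is to replace it by a polytope with $\mathrm{poly}(M)$ facets.

As in streaming algorithms, we summarize a distribution by recording, for each prefix length and each seed, the distribution of a hash of the prefix. The difficulty is to force the summaries for different lengths to describe the same distribution. This takes one inequality for each prefix, and these inequalities must hold at every point of the polytope. We design a hash function for which all of them follow from polynomially many constraints.

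\subsection{Notation and technical background}

For $w\in\{0,1\}^M$, we write $w_{\le i}$ for the prefix of length $i$ and $w_{<i}$ for $w_{\le i-1}$. The length of a string $u$ is $|u|$, and $u0,u1$ are its extensions by one bit. If $\mu$ is a distribution on $\{0,1\}^M$, then $\mu(u)$ is the probability of the strings that begin with $u$.

We write $\K$ for the field with $32$ elements. A binary string of length at most $M$ is regarded as a vector in $\K^M$ by padding it with zeros. The indicator of an event is $\one[\cdot]$, and $\Bin(n,p)$ is a binomial random variable.

\section{Analysis of the Prefix Polytope}\label{sec:polytope}

This section proves the following approximation theorem.

\begin{theorem}\label{thm:polytope}
Let $M\ge2$ and $0<\eps<1$. In time $(M/\eps)^{O(1)}$ one can construct a polytope $\Fs=\{x\in\R^N\mid Ax=b,\ x\ge0\}\subseteq[0,1]^N$ with $N=(M/\eps)^{O(1)}$, for which there are vectors $p_u\ge0$ with $\|p_u\|_1=1$, one for each binary string $u$ of length at most $M$, such that:
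\begin{enumerate}
\item[(P1)] For every $w\in\{0,1\}^M$ there is an $x^w\in\Fs$ with $p_u\cdot x^w=1$ if $u$ is a prefix of $w$, and $p_u\cdot x^w\le\eps$ otherwise.
\item[(P2)] For every $x\in\Fs$ there is a distribution $\mu$ on $\{0,1\}^M$ with
\[
\mu(u)\le p_u\cdot x\le\mu(u)+\eps\qquad\text{for all }u.
\]
\end{enumerate}
\end{theorem}

Fix $s=\lceil2\ln(2M/\eps)\rceil$, and put
\begin{equation}\label{eq:eta}
\eta=\Pr[\Bin(4s,1/32)>s]\le\binom{4s}{s}32^{-s}\le2^{-s}\le\frac{\eps}{2M}.
\end{equation}
The hash function $h_r$ is given as Algorithm~\ref{alg:hash}. Its seed $r$ is uniform in $\K^{4s}$. Each step merges pairs of registers by a random linear combination. Over a field of constant size, a merge erases a nonzero pair with constant probability. We therefore keep the second register as a backup at a higher level, and ignore it only if its level exceeds $s$.

\begin{algorithm}[t]
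\caption{The hash function $h_r(z)$}\label{alg:hash}
\begin{algorithmic}
\STATE {\bfseries Input:} vector $z\in\K^M$, seed $r\in\K^{4s}$
\STATE For $m=1,\dots,M$, give register $m$ the content $Z_m=z_m$ and the level $0$
\FOR{$l=1$ {\bfseries to} $4s$}
\STATE Pair up the registers of each level in order of index, leaving at most one per level unpaired
\FOR{each pair $(m,m')$}
\STATE $Z_m\leftarrow Z_m+r_lZ_{m'}$
\STATE Raise the level of $m'$ by one
\ENDFOR
\ENDFOR
\STATE {\bfseries Output:} the contents of the registers of level at most $s$
\end{algorithmic}
\end{algorithm}

The pairings and levels depend on neither $z$ nor $r$, so $h_r$ is a linear map. The first lemma says that its output is short. It is proved in Appendix~\ref{ap:count}.

\begin{lemma}\label{lem:count}
At most $s+1$ registers finish with level at most $s$.
\end{lemma}

To bound the probability that $h_r(z)=0$, we follow a nonzero register through the computation. Suppose $z_i\ne0$, and place a pointer on register $i$. In step $l$, the pointer stays where it is if its register is unpaired. Otherwise its register belongs to a pair $(m,m')$ whose contents before the step satisfy $(Z_m,Z_{m'})\ne(0,0)$. The pointer then moves to $m$ if $Z_m+r_lZ_{m'}\ne0$, and to $m'$ if not. In the second case $Z_{m'}\ne0$, so the pointer always rests on a nonzero register.

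Define the \emph{bad value} of step $l$ to be $-Z_m/Z_{m'}$ if the pointer's register is paired and $Z_{m'}\ne0$, and to be $0$ in all other cases. Step $l$ is a \emph{strike} if $r_l$ equals the bad value. Let $\sigma(z,i,r)$ be the number of strikes. We assign a bad value even to harmless steps because this makes the distribution of $\sigma$ independent of $z$. The collision bound then becomes an identity with a nonnegative remainder.

\begin{lemma}\label{lem:identity}
For every $z\in\K^M$ and every $i$,
\begin{multline}\label{eq:identity}
\eta-\E_r\one[z_i\ne0,\ h_r(z)=0]\\
=\eta\,\one[z_i=0]+\E_r\one[z_i\ne0,\ \sigma(z,i,r)>s,\ h_r(z)\ne0].
\end{multline}
In particular, $\Pr_r[h_r(z)=0]\le\eta$ whenever $z\ne0$.
\end{lemma}

\begin{proof}
If $z_i=0$, both sides equal $\eta$. Suppose $z_i\ne0$. The bad value of step $l$ is determined by $z$, $i$ and $r_1,\dots,r_{l-1}$. Hence $\sigma$ has the distribution of $\Bin(4s,1/32)$, and $\Pr[\sigma>s]=\eta$. The level of the pointer's register rises only on a strike, and then by one. So if $\sigma\le s$, the pointer finishes on a nonzero register of level at most $s$, and $h_r(z)\ne0$. The event $h_r(z)=0$ is thus contained in the event $\sigma>s$, which gives \eqref{eq:identity}.
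\end{proof}

We next observe that the remainder in \eqref{eq:identity} splits into terms that each depend on few linear forms in $z$. A \emph{route from $i$} is a sequence of registers $\pi=(i_0,\dots,i_{4s})$ with $i_0=i$, in which each $i_l$ is either $i_{l-1}$ or its partner in step $l$. There are at most $2^{4s}$ routes from $i$. Let $V_{r,\pi}(z)$ be the list consisting of $h_r(z)$ and, for each $l$, the contents just before step $l$ of register $i_{l-1}$ and of its partner, if it has one. The map $V_{r,\pi}$ is linear, and by Lemma~\ref{lem:count} it has at most $9s+1$ outputs.

For fixed $r$ and $\pi$, the list $V_{r,\pi}(z)$ determines $z_i$ and $h_r(z)$. If $z_i\ne0$, it also determines whether the pointer follows $\pi$ and, if it does, the number of strikes. Indeed, as long as the pointer is on $\pi$, the list contains the contents that determine its next move and the bad value.

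We can now define the polytope. A \emph{view} is one of the following functions of $w\in\{0,1\}^M$:
\begin{align*}
w&\mapsto h_r(w_{\le i}) &&\text{for }0\le i\le M\text{ and a seed }r,\\
w&\mapsto V_{r,\pi}(w_{\le i}) &&\text{for }1\le i\le M,\text{ a seed }r\text{ and a route }\pi\text{ from }i.
\end{align*}
Views with different indices are counted separately. We take one coordinate for each view $V$ and each list $\xi$ of field elements of the appropriate length. The number of coordinates is
\begin{equation}\label{eq:size}
N\le(M+1)\cdot32^{4s}\cdot(1+2^{4s})\cdot32^{9s+1}\le M\,2^{69s+7}=(M/\eps)^{O(1)}.
\end{equation}
Define $x^w\in\R^N$ by $x^w_{V,\xi}=\one[V(w)=\xi]$, and let
\[
\Fs=\mathrm{aff}\{x^w\mid w\in\{0,1\}^M\}\ \cap\ \{x\mid x\ge0\},
\]
where $\mathrm{aff}$ denotes the affine hull. The coordinates belonging to any one view sum to $1$ on the affine hull, so $\Fs\subseteq[0,1]^N$.

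Call a function on $\{0,1\}^M$ \emph{certified} if it is a sum of nonnegative functions, each of which depends on $w$ through a single view. Certified inequalities extend from the points $x^w$ to all of $\Fs$. This is the easy direction of the factorization theorem of \citet{yan91}.

\begin{lemma}\label{lem:cert}
Let $L$ be an affine function on $\R^N$. If $w\mapsto L(x^w)$ is certified, then $L\ge0$ on $\Fs$.
\end{lemma}

\begin{proof}
By assumption there is a vector $\lambda\ge0$ with $L(x^w)=\lambda\cdot x^w$ for all $w$. Affine functions that agree on a set agree on its affine hull. Thus $L(x)=\lambda\cdot x\ge0$ for $x\in\Fs$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:polytope}:}
For $|u|=i$, let $p_u$ place weight $32^{-4s}$, for each seed $r$, on the coordinate given by the view $h_r(w_{\le i})$ and the value $h_r(u)$. Then $p_u\ge0$, $\|p_u\|_1=1$, and
\[
p_u\cdot x^w=\Pr_r[h_r(w_{\le i}-u)=0].
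\]
Property (P1) follows from Lemma~\ref{lem:identity}.

For (P2), we first show that for all $x\in\Fs$ and $|u|<M$,
\begin{equation}\label{eq:conserve}
0\le(p_{u0}+p_{u1}-p_u)\cdot x\le2\eta .
\end{equation}
Let $i=|u|+1$. For a bit $\beta$, put $z^\beta=w_{\le i}-u\beta$ and
\[
\phi_\beta(w)=\E_r\one[z^\beta_i\ne0,\ h_r(z^\beta)=0].
\]
If $\beta=w_i$, then $z^\beta=w_{<i}-u$, so $p_{u\beta}\cdot x^w=p_u\cdot x^w$ and $\phi_\beta(w)=0$. If $\beta\ne w_i$, then $p_{u\beta}\cdot x^w=\phi_\beta(w)$. Therefore
\[
(p_{u0}+p_{u1}-p_u)\cdot x^w=\phi_0(w)+\phi_1(w).
\]
By linearity, $V_{r,\pi}(z^\beta)$ differs from the view $V_{r,\pi}(w_{\le i})$ by a constant. So each term of $\phi_\beta$ depends on a single view, and $\phi_\beta$ is certified. Next apply \eqref{eq:identity} to $z^\beta$, and split the last indicator according to the route that the pointer follows. Each resulting term is nonnegative and depends on a single view, so $\eta-\phi_\beta$ is certified too. Lemma~\ref{lem:cert} now gives both sides of \eqref{eq:conserve}.

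Fix $x\in\Fs$ and write $y_u=p_u\cdot x\ge0$. For the empty string, $y_u=1$, and we set $\mu(u)=1$. Suppose $\mu(u)\ge0$ has been chosen with $0\le y_u-\mu(u)\le2\eta|u|$. By \eqref{eq:conserve}, $\mu(u)\le y_{u0}+y_{u1}$, so we can split $\mu(u)=\mu(u0)+\mu(u1)$ with $0\le\mu(u\beta)\le y_{u\beta}$. The two differences $y_{u\beta}-\mu(u\beta)$ are nonnegative, and their sum is at most $y_u-\mu(u)+2\eta$. This continues the induction. We obtain a distribution with $0\le y_u-\mu(u)\le2\eta M\le\eps$ for all $u$, by \eqref{eq:eta}.

It remains to compute $A$ and $b$. Since $\K$ has characteristic two, each function $w\mapsto x^w_{V,\xi}$ is the indicator of a system of $O(s)$ affine equations over $\mathbb{F}_2$. It is therefore an explicit combination of $2^{O(s)}$ characters $(-1)^{\chi\cdot w}$. Distinct characters are linearly independent, so Gaussian elimination on these expansions finds a basis of the affine relations among the coordinates in polynomial time.
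\qed

\medskip
The statement in the abstract follows by ordering the strings lexicographically.

\begin{corollary}
Let $K=2^M$. The set $\{y\in\R^K\mid0\le y_1\le\dots\le y_K=1\}$ is within $L_\infty$ Hausdorff distance $\eps$ of a linear image of a polytope with $(M/\eps)^{O(1)}$ facets.
\end{corollary}

\begin{proof}
The set consists of the distribution functions of distributions $\mu$ on $\{0,1\}^M$. The value of such a function at $w$ is $\mu(w)+\sum_{i:w_i=1}\mu(w_{<i}0)$. Apply Theorem~\ref{thm:polytope} with accuracy $\eps/(M+1)$, and define the linear map by replacing each $\mu(u)$ in this formula by $p_u\cdot x$. By (P2), every image point is within $\eps$ of a distribution function. By (P1), the distribution function of $\mu$ is within $\eps$ of the image of $\sum_w\mu(w)x^w$.
\end{proof}

\section{Specific Adversaries and Competitive Ratios}

We begin with two estimates that several of the lower bounds share. Let $M=2^k\ge16$. Call a sequence of vectors $v_1,\dots,v_M$ \emph{slowly varying} on a set $\Fs$ if, with $v_0=0$,
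\[
\sum_{i=1}^M|(v_i-v_{i-1})\cdot x|\le8\qquad\text{for all }x\in\Fs .
\]
A single regularization matrix serves all members of such a sequence.

\begin{lemma}\label{lem:matrix}
Let $v_1,\dots,v_M$ be slowly varying on a compact convex set $\Fs$. For every $T$ there is a positive definite $Q$ such that $B_R(Q)\le24(k+1)\sqrt T$ whenever all gradients lie in $\{0,\pm v_1,\dots,\pm v_M\}$.
\end{lemma}

\begin{proof}
For each dyadic interval $J\subseteq\{1,\dots,M\}$, let $\Delta_J=\sum_{i\in J}(v_i-v_{i-1})$. Put $Q_0=\delta I+\sum_J\Delta_J\Delta_J^\top$ with $\delta>0$. For $y\in\Fsym$, the sum of $|\Delta_J\cdot y|$ over the intervals of any one length is at most $16$, so the sum of squares is at most $256$. There are $k+1$ lengths. For small enough $\delta$, it follows that $y^\top Q_0y\le288(k+1)$ on $\Fsym$.

Each $v_i$ is a sum of at most $k+1$ of the $\Delta_J$. By Cauchy--Schwarz, $(v_i\cdot z)^2\le(k+1)z^\top Q_0z$ for all $z$, which means $v_i^\top Q_0^{-1}v_i\le k+1$. Substituting $Q=(\sqrt T/12)\,Q_0$ in \eqref{eq:br} gives the claim.
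\end{proof}

Unless stated otherwise, $\Fs$ now denotes the polytope of Theorem~\ref{thm:polytope} with $\eps=1/(4M)$. Given $w$, let $a_i=p_{w_{\le i}}$, and let $\bar a_i$ be the vector of the string obtained from $w_{\le i}$ by flipping its last bit. No string begins with two different flipped prefixes, so (P2) gives
\begin{equation}\label{eq:siblings}
\sum_{i=1}^M\bar a_i\cdot x\le1+M\eps\le2\qquad\text{for all }x\in\Fs .
\end{equation}
The sequence $0,\bar a_1\cdot x,\dots,\bar a_M\cdot x$ thus has total variation at most $4$. Since $\mu(w_{\le i})$ is nonincreasing in $i$, the sequence $0,a_1\cdot x,\dots,a_M\cdot x$ has total variation at most $2+M\eps\le3$. Hence both $(a_i)$ and $(a_i-\bar a_i)$ are slowly varying on $\Fs$.

\subsection{Full matrix regularization}

We state the first adversary for a general feasible set, as it will be used twice.

\begin{lemma}\label{lem:search}
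Let $\Fs$ be a compact convex set, and let $d_u$ be a vector for each string with $|u|<M$. Suppose that for every $w\in\{0,1\}^M$, the vectors $v_i=(-1)^{w_i}d_{w_{<i}}$ are slowly varying on $\Fs$, and some $x^w\in\Fs$ has $v_i\cdot x^w\ge1/2$ for all $i$. Then for every $T\ge M$ and every algorithm there is a sequence of gradients, each equal to $0$ or to some $\pm d_u$, on which
\[
\E[\Regret]\ge\tfrac14\sqrt{MT}\qquad\text{and}\qquad\Bfull\le24(k+1)\sqrt T .
\]
\end{lemma}

\begin{proof}
Use $M$ phases of $n=\lfloor T/M\rfloor\ge T/(2M)$ rounds, followed by zero gradients. In phase $i$, each gradient is $d_{w_{<i}}$ times an independent uniform sign. Let $S_i$ be the sum of these signs. Set $w_i=1$ if $S_i>0$, and $w_i=0$ otherwise. The gradients of phase $i$ then sum to $-|S_i|v_i$.

Every algorithm has expected loss zero. Khintchine's inequality gives $\E|S_i|\ge\sqrt{n/2}$ \citep{sza76}, so the expected loss of $x^w$ is at most $-\frac M2\sqrt{n/2}\le-\frac14\sqrt{MT}$. The sequence is drawn independently of the algorithm, so some fixed sequence forces the stated regret. Lemma~\ref{lem:matrix} bounds $\Bfull$ on every sequence that can be drawn.
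\end{proof}

\subsection{Diagonal regularization}

Against diagonal matrices we use a different adversary. It charges a large loss to each wrong branch once, and offsets this in expectation by gains too small to matter in $B_R$.

\begin{lemma}\label{lem:diag}
For every $T\ge M^2$ and every algorithm on $\Fs$, there is a gradient sequence on which $\E[\Regret]\ge M/10$ and $\Bdiag\le8\sqrt M$.
\end{lemma}

\begin{proof}
Let $\theta=M/(4T)$. The adversary keeps a string $u$, initially empty. Call a round \emph{active} if it begins with $|u|<M$. In an active round,
\[
g_t=-\theta(p_{u0}+p_{u1})+
\begin{cases}
p_{u1}&\text{with probability }\theta,\text{ after which }u\leftarrow u0,\\
p_{u0}&\text{with probability }\theta,\text{ after which }u\leftarrow u1,\\
0&\text{otherwise.}
\end{cases}
\]
In other rounds $g_t=0$. Each gradient has conditional mean zero, so the expected loss of the algorithm is zero.

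Let $w$ be the final string padded with zeros, and let $\tau$ be the number of active rounds. By (P1), the loss of $x^w$ is at most $M\eps-\theta\tau$. The expected final length of $u$ is at most $2\theta T=M/2$. So with probability at least $1/2$ the length stays below $M$, and then $\tau=T$. The expected regret is thus at least $M/8-1/4\ge M/10$, and some fixed sequence achieves this.

We now bound $\Bdiag$ on every sequence that can be drawn. Let $D=\mathrm{diag}(\lambda)$, where
\[
\lambda=\sum_{i=1}^M\bar a_i+\frac1M\sum_{i=1}^M(a_i+\bar a_i)+\frac1N(1,\dots,1).
\]
By \eqref{eq:siblings} and $\Fs\subseteq[0,1]^N$, we have $\lambda\cdot x\le5$ on $\Fs$. For $x,x'\in\Fs$, every coordinate satisfies $(x_j-x'_j)^2\le x_j+x'_j$. Hence $y^\top Dy\le10$ on $\Fsym$.

If $0\le a\le\rho\lambda$ coordinatewise, then $a^\top D^{-1}a\le\rho\|a\|_1$. This bound is $1$ for $\bar a_i$ and $2M$ for $a_i+\bar a_i$. Each nonzero gradient is $-\theta(a_i+\bar a_i)$ for some $i$, with $\bar a_i$ added in at most $M$ rounds in total. Therefore
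\[
\sum_{t=1}^Tg_t^\top D^{-1}g_t\le2M+2T\theta^2\cdot2M=2M+\frac{M^3}{4T}\le3M,
\]
and $B_R(\sqrt M\,D)\le5\sqrt M+3\sqrt M$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}:}
For $\eps=1/(4M)$ we have $s=4\ln M+O(1)$. By \eqref{eq:size}, the polytope has at most $M^{193}$ coordinates once $M$ is large. Given $N$, take the largest power of two $M$ with $M^{193}\le N$, and add coordinates fixed at zero to reach $N$. Then $M>N^{1/193}/2$ and $T\ge M^2$. Part (a) follows from Lemma~\ref{lem:diag}. For part (b), apply Lemma~\ref{lem:search} with $d_u=p_{u0}-p_{u1}$. Here $v_i=a_i-\bar a_i$ is slowly varying, and $v_i\cdot x^w\ge1-\eps$ by (P1).
\qed

\subsection{Preconditioning in batch optimization}\label{sec:batch}

Suppose now that the algorithm must minimize one convex function. It may query any point of $\Fs$, and receives the function value and a subgradient.

\begin{theorem}\label{thm:batch}
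On the polytope of Theorem~\ref{thm:main} there is a family of convex functions, with subgradient oracles, such that:
\begin{itemize}
\item For each function there is a matrix $Q$ with which the average iterate of FTPRL is $1/4$-optimal after $O(\log^2N)$ queries.
\item Any randomized algorithm that, for every function in the family, finds a $1/4$-optimal point with probability at least $1/2$ needs at least $N^c$ queries.
\end{itemize}
\end{theorem}

\begin{proof}
For $w\in\{0,1\}^M$, let
\[
f_w(x)=\max_{1\le i\le M}\Big(1-a_i\cdot x-\frac{i}{2M}\Big).
\]
The oracle returns the subgradient $-a_i$ for the least maximizing index $i$. With the matrix of Lemma~\ref{lem:matrix}, the average of $T$ iterates of FTPRL has error at most $24(k+1)/\sqrt T$. This proves the first claim.

For the second, note that $f_w(x^w)<0$. Say that $x\in\Fs$ is \emph{lost at $i$} if $a_i\cdot x\le1/(2M)$. In that case the $i$th term of the maximum is at least $1-(i+1)/(2M)$, which exceeds $1/4$ and is no smaller than any later term. So $x$ is not $1/4$-optimal, and the oracle's answer at $x$ is unchanged if the maximum is truncated to its first $i$ terms.

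Let $m=2k+3$ and $n=\lfloor M/m\rfloor$, and draw $w$ uniformly. Count the algorithm's output as its last query. Consider the run in which query $l\le n$ is answered using only the first $lm$ terms. In this run, query $l$ is independent of the bits of $w$ after position $(l-1)m$. The distribution $\mu$ that (P2) assigns to this query therefore satisfies
\[
\E[\mu(w_{\le lm})]\le2^{-m}=\frac1{8M^2}.
\]
By Markov's inequality, $\mu(w_{\le lm})\le1/(4M)$ except with probability $1/(2M)$, and then the query is lost at $lm$. With probability greater than $1/2$ this holds for all $l\le n$. In that event the run agrees with the true run, and none of the first $n$ queries is $1/4$-optimal. Finally, $n\ge N^c$ for large $N$.
\end{proof}

\subsection{Markov decision processes}\label{sec:mdp}

The occupancy polytope of a finite-horizon Markov decision process has one coordinate for each state-action pair, where states include the time step. Its points are the vectors of visiting probabilities of policies. Its constraints are too restricted for the construction of Section~\ref{sec:polytope}, but a related construction still excludes polylogarithmic ratios.

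\begin{theorem}\label{thm:mdp}
For infinitely many $N$ there is a finite-horizon Markov decision process with $N$ state-action pairs on whose occupancy polytope every algorithm has competitive ratio $2^{\Omega(\sqrt{\log N})}$ with full matrices.
\end{theorem}

\begin{proof}
Work over the field $\mathbb{F}$ with $M=2^k$ elements. Given $w$, define a polynomial $f_J$ in $r\in\mathbb{F}^k$ for each dyadic interval $J$, by $f_{\{i\}}=w_i$ and
\[
f_{J\cup J'}=f_J+r_lf_{J'}\qquad\text{when $J,J'$ are the halves of an interval of length }2^l .
\]
These polynomials are affine in each variable, and $f_J$ involves only $r_1,\dots,r_l$ if $|J|=2^l$.

A state consists of the time step, a point $r$ (initially zero), and a stack of at most $k+1$ dyadic intervals (initially empty), each with a value $y_J\in\mathbb{F}$. If the top two intervals $J,J'$ have the same length $2^{l-1}$, the next step is a \emph{merge}. The agent names a slope $\gamma_C\in\mathbb{F}$ for each other interval $C$ on the stack. Then $r_l$ is replaced by a uniform $r_l'$, the intervals $J,J'$ are replaced by their union, and
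\[
y_{J\cup J'}=y_J+r_l'y_{J'},\qquad y_C\leftarrow y_C+\gamma_C(r_l'-r_l).
\]
Otherwise the next step is a \emph{bit step}: the agent names a bit, which is pushed as the value of the next singleton $\{i\}$. The process ends after $M$ bit steps and $M-1$ merges. The time step determines the intervals on the stack, so $N\le2M\cdot M^k\cdot M^{k+1}\cdot M^k=2^{O(k^2)}$.

Call a state \emph{correct} for $w$ if $y_J=f_J(r)$ throughout the stack. The policy that names the true bits and slopes stays correct. A bit step cannot make an incorrect state correct. After a merge from an incorrect state, at least one of the errors $y_J-f_J(r)$ is a nonzero affine function of $r_l'$, so the new state is correct with probability at most $1/M$. Under any policy, the expected number of maximal runs of correct states is therefore at most $2$.

Correctness at the $i$th bit step depends only on $u=w_{<i}$. Let $d_u$ equal $(-1)^\beta$ on the pairs consisting of such a correct state and the action $\beta$, and zero elsewhere. In the notation of Lemma~\ref{lem:search}, $v_i\cdot x=\E[Y_i]$ under the policy of $x$. Here $Y_i=0$ if the state at the $i$th bit step is incorrect, and otherwise $Y_i=1$ or $-1$ according to whether the agent names $w_i$.

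A run of correct states contributes a block of ones to $(Y_i)$, possibly followed by one $-1$, and so adds at most $4$ to its total variation. Thus $(v_i)$ is slowly varying. The truthful policy has $v_i\cdot x=1$ for all $i$. Lemma~\ref{lem:search} gives a ratio of at least $2^{k/2}/(96(k+1))$, and $k=\Omega(\sqrt{\log N})$.
\end{proof}

\section{Related work}

Adaptive matrix regularization was introduced by \citet{ms10} and \citet{dhs11}, and \citet{gks17} gave a common analysis of its main variants. \citet{cs19} and \citet{cut20} obtain matrix regret bounds that depend on the comparator, the latter on arbitrary convex domains. These bounds do not optimize the matrix for the shape of a general feasible set. \citet{gms26} learn the best of a finite list of mirror maps. For combinatorial sets, \citet{fan25} show that Hedge is nearly optimal in the worst case over bounded losses, whereas a competitive ratio makes a comparison on each sequence.

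The closest work is that of \citet{frs17}, who characterize when regret can match the empirical Rademacher complexity in terms of martingale decoupling. Their bounds for symmetric polytopes are logarithmic in the number of facets. We know of no published lower bound on the competitive ratio that is polynomial in the number of facets.

The adversary of Lemma~\ref{lem:search} is the binary search of \citet{lit88}, with blocks of random signs as in \citet{bps09}. Lemma~\ref{lem:matrix} uses the dyadic decomposition from the Rademacher--Menshov theorem, and the functions of Theorem~\ref{thm:batch} follow the pattern of \citet{ny83}. The new ingredient is a small linear program on which these arguments apply.

That program is a local consistency relaxation in the spirit of \citet{sa90}. The best-known example of an approximate extended formulation that is far smaller than expected is that of \citet{bn01} for the Euclidean ball. Hashing the prefixes of each length is standard in streaming \citep{cm05}, and linear hash families with logarithmic seeds are also well known \citep{nn93}. Theorem~\ref{thm:polytope} needs the additional property in Lemma~\ref{lem:identity}. The merging step of Algorithm~\ref{alg:hash} comes from the sum-check protocol \citep{lfkn92}, and its levels come from the analysis of search with lies \citep{ber64,sw92}. The process in Theorem~\ref{thm:mdp} is modeled on public-coin verifiers with small memory \citep{gkr08}. The rank bound of \citet{alon09} for perturbed identity matrices shows that polynomial dependence on $M$ and $1/\eps$ is necessary in Theorem~\ref{thm:polytope} when $2^{-M/2}\le\eps<1/4$.

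\section{Conclusions}

We have shown that the competitive guarantees available on hyperrectangles and ellipsoids do not extend to linear programs. The best possible ratio is polynomial in the number of constraints, for diagonal as well as full matrices. Positive results for polytopes must therefore use more than the length of their description.

Several questions remain. The optimal exponent is unknown, and so is whether the ratio can be polynomial for Markov decision processes. It would be useful to know whether network flow polytopes admit a polylogarithmic ratio. It would also be interesting to learn which other sets of exponential dimension can be approximated as in Theorem~\ref{thm:polytope}.

\appendix

\section{Proof of Lemma~\ref{lem:count}}\label{ap:count}

\begin{proof}
Let $S_{l,j}$ be the number of registers of level at most $j$ after $l$ steps, with $S_{l,-1}=0$. Before step $l$ there are $n=S_{l-1,j}-S_{l-1,j-1}$ registers of level exactly $j$, and $\lceil n/2\rceil$ of them keep that level. Registers of lower level remain at level at most $j$. Hence, for $j\ge0$,
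\[
S_{l,j}\le\tfrac12\,(S_{l-1,j}+S_{l-1,j-1}+1).
\]
The shifted counts $U_{l,j}=S_{l,j}-(j+1)$ therefore satisfy
\[
U_{l,j}\le\tfrac12\,(U_{l-1,j}+U_{l-1,j-1}),\qquad U_{l,-1}=0,\qquad U_{0,j}\le M .
\]
The quantities $M\Pr[\Bin(l,1/2)\le j]$ satisfy the same relations with equality, so they bound $U_{l,j}$ by induction on $l$. Hoeffding's inequality gives $U_{4s,s}\le Me^{-s/2}<1$. Since $U_{4s,s}$ is an integer, $S_{4s,s}\le s+1$.
\end{proof}

\end{document}
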